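# Depth Flattens the Flattest Minima of Linear Convolutional Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The step size of gradient descent limits the sharpness of the minima at which it can settle. In fully connected linear networks, the least sharpness grows linearly with the depth $m$ at every width, and for white data the flattest minima have moderate intermediate gains. We show that convolution reverses both conclusions. For linear convolutional networks on white $d$-dimensional signals, the least sharpness is $\Theta(m^{1-d})$, so on images the largest stable step size *grows* linearly with depth. For $d=1$ we find the exact limit. For any doubling power spectrum, the least sharpness is of the order of $m$ times the largest output power in a frequency band of width $1/m$. We then determine what this flatness costs. For $d\ge2$, the smallest intermediate gain compatible with sharpness $\lambda$ is $\exp(\Theta(\lambda^{-1/(d-1)}))$. Every nearly flattest minimum therefore amplifies some signal by $e^{\Omega(m)}$, even when the network implements the identity. Finally, with a bounded number of channels, linear growth returns up to logarithmic factors.

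## 1. Introduction

Gradient descent (GD) does not treat all global minima alike. With step size $\eta$, a minimum is linearly stable only if its sharpness, the top eigenvalue of the Hessian, is at most $2/\eta$ (Wu et al., 2018), and training often runs at this limit (Cohen et al., 2021). This raises two questions about any architecture. How flat can its minima be? And what must a network look like to be that flat?

Mulayoff & Michaeli (2020) answered both for fully connected linear networks on white data. The least sharpness at depth $m$ is $2m\sigma^{2-2/m}$, where $\sigma$ is the operator norm of the target. In a flattest minimum, the gain from the input to layer $k$ is at most $\sqrt m\,\sigma^{k/m}$. Moreover, gradient flow from the identity can reach no global minimum other than a flattest one. Marion & Chizat (2024) and Fang et al. (2026) extended the linear depth law to arbitrary data. Together, these results suggest that step sizes must decay as $1/m$, and that large steps favor well-behaved networks.

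Here we ask whether these are properties of depth or of full connectivity. We keep the linear model and the quadratic loss, and let each layer be a multi-channel convolution with a small kernel. We first show that the least sharpness is of the order of the depth *divided by the growth of the receptive field*. We next show that for colored data, the linear law holds exactly when the output has a spectral line. We then turn to structure, and prove that on white images flatness forces exponentially large gains. Lastly, we prove that width, which plays no role in the fully connected case, is necessary for flatness.

## 2. Problem Setting and Motivation

Signals are indexed by $\mathbb Z^d$, and kernels have side $K=2r+1\ge3$. Let
$$B_n=\{-nr,\dots,nr\}^d,\qquad b_n=|B_n|=(2nr+1)^d ,$$
so that $B_n$ is the receptive field of $n$ layers. We identify layer $k$ with its transfer function on the torus $\mathbb T^d\subset\mathbb C^d$,
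$$W_k(z)=\sum_{s\in B_1}W_k[s]\,z^s,\qquad W_k[s]\in\mathbb R^{c_k\times c_{k-1}} .$$
The input and output have one channel, $c_0=c_m=1$. The vector $w$ of all taps defines the filter $F_w=W_m\cdots W_1$. We write $\|W_k\|_F$ for the Euclidean norm of all taps of a layer, and $\|\cdot\|_\infty$ for the maximum over $\mathbb T^d$ of the operator norm.

Let $\mu$ be the power spectrum of the inputs, a finite measure on $\mathbb T^d$ that is invariant under $z\mapsto\bar z$. If $T$ is the optimal (Wiener) filter, then by Parseval's identity the quadratic loss is
$$\ell(w)=\int|F_w-T|^2\,d\mu+\text{const}.$$
The output spectrum is $\nu=|T|^2\mu$, and the largest end-to-end gain is $\sigma=\|T\|_\infty$. We use two assumptions.

**A1** The filter $T$ has real taps supported in $B_R$ for some $R\ge 1$, and $\nu\neq0$.

**A2** The data is white, that is, $\mu$ is the uniform probability measure.

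White periodic signals of side larger than $2rm$ give the same loss as A2. Results under A2 therefore apply to finite images as long as the receptive field fits inside the image.

Let $\Omega$ be the set of depth-$m$ networks, with any numbers of hidden channels, for which $F_w=T$ holds $\mu$-almost everywhere. These are the global minima. With $H_w$ the Hessian of $\ell$, set
$$\lambda(w)=\lambda_{\max}(H_w),\qquad \lambda^*(m)=\inf_{w\in\Omega}\lambda(w).$$
Then $2/\lambda^*(m)$ is the supremum of the step sizes at which some global minimum is linearly stable. The symbols $\lesssim,\gtrsim,\asymp$ hide constants that depend only on $d,r,T,\mu$.

The Hessian is determined by the forward and backward responses
$$h_k=W_k\cdots W_1,\qquad g_k=(W_m\cdots W_{k+1})^T .$$
These are column vectors with $h_0=g_m=1$ and $g_k^Th_k=F_w$.

**Lemma 1 (Hessian structure).** *Let $w\in\Omega$. Let $J_k$ map a perturbation $\Delta_k$ of layer $k$ to $g_k^T\Delta_kh_{k-1}\in L^2(\mu)$, and let $J\Delta=\sum_kJ_k\Delta_k$. Then $H_w=2J^*J$, so $\lambda(w)=2\|\sum_kJ_kJ_k^*\|$.*

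Indeed, $\ell(w+t\Delta)-\ell(w)=t^2\|J\Delta\|^2+O(t^3)$. The matrix $J^*J$ is real by the symmetry of $\mu$, so we may also test it on complex perturbations.

Multiplying each $W_k$ by $t_k>0$, where $\prod_k t_k=1$, preserves $\Omega$ and replaces $J_k$ by $J_k/t_k$. If $\|J_k\|^2\le a_k$, then choosing $t_k^2\propto a_k$ gives a minimum with
$$\lambda\le2m\Big(\prod_{k=1}^m a_k\Big)^{1/m}.\tag{1}$$

## 3. Warm-Up: Single-Channel Networks

Assume A1 and A2. Testing the Hessian on $\Delta_k=W_k/\|W_k\|_F^2$, a type of direction used by Marion & Chizat (2024), shows that every $w\in\Omega$ satisfies
$$\lambda(w)\ge2\|T\|_{L^2}^2\sum_{k=1}^m\|W_k\|_F^{-2}.\tag{2}$$

Suppose that all layers have one channel. The Mahler measure $\mathcal M(P)=\exp\int\log|P|$ is multiplicative, and $\|W_k\|_F\le4^{rd}\mathcal M(W_k)$ (Mahler, 1962). Since $\mathcal M(T)\le\sigma$, the inequality of arithmetic and geometric means (AM–GM) turns (2) into $\lambda(w)\gtrsim m$. So one channel behaves like a fully connected network. This calculation has three consequences.

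1. **Identity initialization.** Start a wide network with identity hidden layers, and with the input and output attached to the first channel. The gradient of layer $k$ is built from $g_kh_{k-1}^T$, so only the first channel is ever trained. Any global minimum reached this way has sharpness $\gtrsim m$.

2. **Minimal norm.** One can compute $T$ in $R+1$ layers and then pass it along one channel, so that $\|w\|^2\lesssim m$. By (2), minima of least norm also have sharpness $\gtrsim m$.

3. **Room for improvement.** A layer that acts isometrically on $C$ channels has $\|W_k\|_F^2=C$, so (2) allows sharpness $m/C$. A fully connected network cannot exploit this. A convolutional network can fill its channels with distinct shifts of the input, which are uncorrelated.

## 4. Main Results

We start with the least sharpness for white data.

**Theorem 1 (Sharpness of flattest minima).** *Assume A1 and A2.*

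*i. For every $m\ge\max\{6,2R\}$,*
$$2\,\sigma^{2-2/m}\,m^{1-d}\ \le\ \lambda^*(m)\ \le\ 2\cdot77^d\,\sigma^{2-2/m}\,m^{1-d}.$$

*ii. If $d=1$, then*
$$\lim_{m\to\infty}\lambda^*(m)=\frac{2K}{K-1}\,\sigma^2 .$$

The constants in (i) depend neither on the kernel size nor on the target, whose radius may grow linearly with $m$. Formally setting $d=0$ recovers the fully connected formula. For sequences, the largest stable step size tends to the positive constant $(K-1)/(K\sigma^2)$. For images, it is proportional to the depth. The minima in Section 3 are sharper than the flattest ones by a factor $\gtrsim m^d$.

The exponent $d$ comes from the data. Let $Q(z,\delta)=\{z'\in\mathbb T^d:|z'-z|_\infty\le\delta\}$. The measure $\mu$ is *doubling* if $\mu(Q(z,2\delta))\le D\,\mu(Q(z,\delta))$ for some $D$ and all $z,\delta$.

**Theorem 2 (Colored data).** *Assume A1.*

*i. For every $\mu$,*
$$\lim_{m\to\infty}\frac{\lambda^*(m)}m=2K^d\max_z\nu(\{z\}).$$

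*ii. If $\mu$ is doubling, then for all large $m$,*
$$\lambda^*(m)\asymp m\,\sup_z\nu\big(Q(z,1/m)\big).$$

Thus linear growth occurs exactly when the output spectrum has an atom. This covers periodic signals of a fixed size, where the receptive field eventually stops growing.

Part (ii) covers power laws $d\mu\propto|\omega|^{-\gamma}d\omega$, where $z=e^{i\omega}$ and $0\le\gamma<d$. If $T$ passes zero frequency, then $\lambda^*(m)\asymp m^{1-d+\gamma}$. If $T$ vanishes there and $\gamma\le2$, then $\lambda^*(m)\asymp m^{1-d}$. Natural images have $\gamma$ slightly below $2$ (Ruderman & Bialek, 1994). In this model, the response of the target at one frequency decides whether depth sharpens or flattens the minima.

We next consider the intermediate gains $\|h_k\|_\infty$ and $\|g_k\|_\infty$, which are the operator norms of the two parts of the network. Let $\Gamma(w)$ be the largest of them over all $k$.

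**Theorem 3 (Intermediate gains).** *Assume A1 and A2. There are constants $c,c',c''>0$, depending only on $d,r,T$, such that the following hold.*

*i. For every $w\in\Omega$ and $1\le k\le m$,*
$$\min\{\|h_k\|_\infty,\ \|g_{m-k}\|_\infty\}\ \ge\ \Big(\frac{c}{\lambda(w)\,k^{d-1}}\Big)^{k/2}.$$

*ii. If $d\ge2$ and $c'm^{1-d}\le\lambda\le c''$, then*
$$\inf\{\log\Gamma(w):\ w\in\Omega,\ \lambda(w)\le\lambda\}\ \asymp\ \lambda^{-1/(d-1)}.$$

On white images, every minimum that is stable at a large step size $\eta$ has gain $e^{\Omega(\eta)}$, and this rate is optimal. Taking $k$ to be a small multiple of $m$ in (i) shows that, for $d\ge2$, every minimum within a constant factor of $\lambda^*(m)$ has gain $e^{\Omega(m)}$. This holds even for $T=1$, where the fully connected bound for flattest minima is $\sqrt m$.

Finally, we ask whether many channels are needed. Inequality (2) does not settle this, since a narrow network may have huge weights that nearly cancel.

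**Theorem 4 (Number of channels).** *Assume A1, A2 and $m\ge R+3$.*

*i. Every $w\in\Omega$ with at most $C$ channels per layer satisfies*
$$\lambda(w)\gtrsim\frac m{(C\log m)^{4d+2}} .$$

*ii. If $C\ge b_{R+1}$, then some $w\in\Omega$ with at most $C$ channels per layer satisfies $\lambda(w)\lesssim m/C+m^{1-d}$.*

At any fixed width $C\ge b_{R+1}$, the least sharpness is therefore linear in $m$ up to logarithms. A step size independent of depth requires a number of channels polynomial in $m$. Part (i) places no bound on the weights. If the geometric mean of the norms $\|W_k\|_\infty$ is bounded, then (2) and Theorem 1 show that (ii) is tight.

The Hessian is monotone in $\mu$. Hence Theorems 3(i) and 4(i) also hold whenever the input contains additive white noise, as in denoising.

## 5. Proof Outline for Theorem 1

We prove part (i) in full here, since the other proofs build on it. Part (ii) is completed in App. I.

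For the lower bound, define the Christoffel function
$$\Lambda_m(z)=\inf\Big\{\int|P|^2d\mu:\ P\text{ has exponents in }B_m,\ P(z)=1\Big\}.$$

**Lemma 2.** *For every $w\in\Omega$ and $z\in\mathbb T^d$,*
$$\lambda(w)\ \ge\ 2b_1\Lambda_m(z)\sum_{k=1}^m\|g_k(z)\|^2\|h_{k-1}(z)\|^2\ \ge\ 2m\,b_1\Lambda_m(z)\,|F_w(z)|^{2-2/m}.\tag{3}$$

*Proof.* Take $\Delta_k[s]=\overline{z^sg_k(z)h_{k-1}(z)^T}$. The polynomial $P=J\Delta$ has exponents in $B_m$, and
$$P(z)=\|\Delta\|^2=b_1\sum_k\|g_k(z)\|^2\|h_{k-1}(z)\|^2 .$$
So $\lambda(w)\|\Delta\|^2\ge2\Lambda_m(z)\|\Delta\|^4$, which is the first inequality. The second is the argument of Mulayoff & Michaeli (2020), applied at one frequency. It combines AM–GM with
$$\prod_{k=1}^m\|g_k\|\|h_{k-1}\|=\prod_{k=1}^{m-1}\|g_k\|\|h_k\|\ge|F_w|^{m-1}.\qquad\square$$

Under A2, Cauchy–Schwarz gives $\Lambda_m=1/b_m$, and $b_1/b_m\ge m^{-d}$. Choosing $z$ with $|T(z)|=\sigma$ proves the lower bound.

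For the upper bound, we spread the input evenly over all available shifts. Let $u_n(z)=b_n^{-1/2}(z^a)_{a\in B_n}$, which is a unit vector on $\mathbb T^d$.

**Lemma 3.** *For each $n\ge1$ there is a layer $U_n$ with $\|U_n\|_\infty\le1$, $U_nu_{n-1}=u_n$ and $U_n^*u_n=u_{n-1}$. Under A2, for every $n\ge0$ and every layer $\Delta$ of matching size,*
$$\int\|\Delta u_n\|^2d\mu\le\Big(\frac2{n+1}\Big)^d\|\Delta\|_F^2.\tag{4}$$

Here $U_n^*(z)=U_n(1/z)^T$ is also a layer.

*Proof.* Let $\xi$ be uniform on $(-\frac12,\frac12)^d$, and let $X_n$ be the lattice point nearest to $(2nr+1)\xi$. Then $X_n$ is uniform on $B_n$ and $X_n-X_{n-1}\in B_1$. Set
$$U_n(z)_{a,a'}=\sqrt{b_nb_{n-1}}\ \Pr(X_n=a,\ X_{n-1}=a')\ z^{a-a'}.$$
The two identities follow from the marginals. The absolute row sums are $\sqrt{b_{n-1}/b_n}$ and the absolute column sums are $\sqrt{b_n/b_{n-1}}$, so the norm is at most one.

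For $n=0$, (4) is Parseval's identity. For $n\ge1$, use $\|\Delta u_n\|^2\le b_1\sum_s\|\Delta[s]u_n\|^2$, together with $\int u_nu_n^*d\mu=I/b_n$ and $b_1/b_n\le(2/(n+1))^d$. $\square$

Dividing all layers by $\sigma^{1/m}$ divides $T$ by $\sigma$ and the sharpness by $\sigma^{2-2/m}$. We therefore assume $\sigma=1$, here and in the appendices.

Choose integers $q\ge0$ and $p\ge q+R$ with $p+q+1\le m$. Let $\mathsf T=(T[a-b])_{b\in B_q,\,a\in B_p}$ and $\beta=\sqrt{b_p/b_q}$. The matrix $\mathsf T$ is a block of a convolution operator of norm one, and $\beta\mathsf Tu_p=Tu_q$. Hence the layers
$$U_1,\ \dots,\ U_p,\quad\underbrace{I,\ \dots,\ I}_{m-p-q-1},\quad\beta\mathsf T,\quad U_q^*,\ \dots,\ U_1^*,\tag{5}$$
listed from input to output, form a global minimum.

For $k\le m-q$ we have $h_{k-1}=u_{\min\{k-1,p\}}$ and $\|g_k\|_\infty\le\beta$. For $k>m-q$ we have $g_k^T=u_{m-k}^*$ and $\|h_{k-1}\|_\infty\le1$. So (4) gives
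$$\|J_k\|^2\le\beta^2\Big(\frac2{n_k}\Big)^d,\qquad n_k=\begin{cases}\min\{k,p+1\},&k\le m-q,\\ m+1-k,&k>m-q.\end{cases}\tag{6}$$

Now take $q=\lfloor(m-2)/4\rfloor$ and $p=m-1-q$. Then $p-q\ge m/2\ge R$ and $p\le7q$, so $\beta^2\le7^d$. Also
$$\prod_k n_k=(p+1)!\,q!\ge m!/2^m\ge(m/2e)^m .$$
By (1), $\lambda^*(m)\le2m(28e/m)^d$. Since $28e<77$, part (i) follows.

One fully connected property does survive. The last step of Lemma 2 loses the geometric mean of the squared cosines $|g_k^Th_k|^2/(\|g_k\|\|h_k\|)^2$. For $d=1$, part (ii) says that (3) is asymptotically exact. So along any sequence of minima with $\lambda(w)/\lambda^*(m)\to1$, this mean tends to one at a peak frequency of $T$. This is an averaged form of the layer coupling of Mulayoff & Michaeli (2020).

## 6. Related Work

**Sharpness of linear networks.** After Mulayoff & Michaeli (2020), Marion & Chizat (2024) bounded the least sharpness for one output and general data, and Kamber & Parhi (2025) gave an expression for the sharpness of arbitrary minima. Fang et al. (2026) proved the formula that Mulayoff and Michaeli conjectured for general covariances. All these works treat fully connected layers, where the least sharpness is of order $m$. The closest mechanism to ours appears in Kim & Lee (2026), who show that splitting a signal among parallel fully connected pathways lowers the sharpness. Their pathways are fixed by the architecture. Here the channels are fully connected to one another, and the network creates uncorrelated pathways from shifts, in a number that grows with depth.

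**Convolutional networks.** Linear convolutional networks have been studied through their norm-based implicit bias (Gunasekar et al., 2018; Jagadeesan et al., 2022) and their algebraic geometry (Kohn et al., 2021). Our results show that low norm and low sharpness are incompatible in deep networks of this kind. Liang et al. (2026) study stable minima of two-layer convolutional ReLU networks. We know of no earlier determination of the least sharpness of deep convolutional networks.

**Analytic tools.** The polynomial inequalities in App. II are versions of the large sieve (Montgomery, 1978) and of estimates for doubling weights (Mastroianni & Totik, 2000). Lemma S2 is a Cartan-type estimate, whose proof uses the classical argument of Kolmogorov and Smirnov for Cauchy integrals. The first step of App. V is the lemma of Pliss (1972). We prove the forms that we need.

## 7. Conclusion

The $1/m$ law for the step size is not a consequence of depth alone. In wide linear convolutional networks, the least sharpness is the depth times the peak output power at the frequency resolution that the depth provides. On white images, reaching this flatness requires many channels and exponentially large gains.

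These results describe which minima are linearly stable. They do not show that GD reaches the flattest ones from a standard initialization. The exact constant for $d\ge2$ and the optimal power of $C$ in Theorem 4 remain open.

# Supplementary Material

Throughout, $\sigma=1$.

## I. The Missing Part of the Proof of Theorem 1

For $d=1$, (3) gives $\lambda^*(m)\ge2mK/((K-1)m+1)$, which has the required limit. To match it, we first show that the responses at different layers can be prescribed independently, up to an arbitrarily small error.

**Lemma S1.** *For $1\le k<m$, let $\hat h_k,\hat g_k$ be vectors of real Laurent polynomials with exponents in $B_k$ and $B_{m-k}$ respectively, such that $\hat g_k^T\hat h_k=T$. For every $\epsilon>0$ there is $w\in\Omega$ with*
$$h_k=(\hat h_k,\ \epsilon u_k,\ 0),\qquad g_k=(\hat g_k,\ 0,\ \epsilon u_{m-k})\qquad(1\le k<m).$$

*Proof.* Define $h_k,g_k$ by these formulas, so that $g_k^Th_k=T$. Set $W_1=h_1$ and $W_m=g_{m-1}^T$. For $1<k<m$ we need a layer with $W_kh_{k-1}=h_k$ and $g_k^TW_k=g_{k-1}^T$.

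Since $B_k=B_{k-1}+B_1$ and $h_{k-1}$ contains every monomial of $B_{k-1}$, some layer $W'$ satisfies $W'h_{k-1}=h_k$. Likewise, some layer $W''$, with nonzero rows only in the third block, satisfies $g_k^TW''=g_{k-1}^T-g_k^TW'$. Write $W''h_{k-1}=(0,0,y)$. Then $y$ has exponents in $B_k$, and
$$\epsilon\,u_{m-k}^Ty=g_{k-1}^Th_{k-1}-g_k^Th_k=0 .$$
So $y$ is a real combination of vectors $z^a\mathbf e_b-z^{a'}\mathbf e_{b'}$ with $a+b=a'+b'$, where $a,a'\in B_k$, $b,b'\in B_{m-k}$, and $\mathbf e_b$ is a coordinate vector.

For a fixed sum $a+b$, the admissible $a$ form a box. We may therefore take $a,a'$ to be lattice neighbors. Then some $x\in B_{k-1}$ has $a-x,\ a'-x\in B_1$. Consider the layer that reads the monomial $z^x$ from the second block, multiplies it by $z^{a-x}\mathbf e_b-z^{a'-x}\mathbf e_{b'}$, and writes the result to the third block. It is annihilated by $g_k^T$. A combination $W'''$ of such layers satisfies $W'''h_{k-1}=-(0,0,y)$. Take $W_k=W'+W''+W'''$. $\square$

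Letting $\epsilon\to0$, we may bound $\lambda^*(m)$ using the operators $J_k\Delta=\hat g_k^T\Delta\hat h_{k-1}$, where $\hat h_0=\hat g_m=1$.

Let $d=1$ and let $m$ be large. Put $k_0=R+2$, $n=\lfloor m/2\rfloor-k_0$ and $v(z)=(2r)^{-1/2}(1,z,\dots,z^{2r-1})^T$. For $0\le i\le2n$, set
$$j_i=(-1)^ir\min\{i,2n-i\},\qquad\hat h_{k_0+i}=z^{j_i}v(z),\qquad\hat g_{k_0+i}=Tz^{-j_i}v(1/z).$$
Let $(\hat h_k,\hat g_k)$ be $(1,T)$ for $k<k_0$ and $(T,1)$ for $k>k_0+2n$. The hypotheses of Lemma S1 hold.

For $1\le i\le2n$ we have $J_{k_0+i}=T\,D_i$, where
$$D_i\Delta=z^{j_{i-1}-j_i}\,v(1/z)^T\Delta(z)\,v(z).$$
The shifts $j_{i-1}-j_i$ are the $2n$ distinct numbers $\pm r,\pm3r,\dots,\pm(2n-1)r$. The operator $D_i$ sends the coordinate $\Delta[s]_{b,a}$ to the monomial $(2r)^{-1}z^{j_{i-1}-j_i+a-b+s}$. Hence $\sum_iD_iD_i^*$ is diagonal in the monomial basis.

A triple $(a,b,s)$ contributes to the entry at $z^x$ for at most one $i$, and only if $a-b+s\equiv x-r\pmod{2r}$. There are $2rK$ such triples. Therefore
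$$\Big\|\sum_{i=1}^{2n}J_{k_0+i}J_{k_0+i}^*\Big\|\le\frac{2rK}{(2r)^2}=\frac K{K-1}.$$

At most $2k_0+1$ layers remain, each with $\|J_k\|\lesssim1$. Multiply these layers by $m$, and the other $2n$ layers by $m^{-(m-2n)/(2n)}=1-o(1)$. This gives $\lambda^*(m)\le2K/(K-1)+o(1)$. $\square$

## II. Proof of Theorem 2

Write $\nu_*(\delta)=\sup_z\nu(Q(z,\delta))$. Fix a smooth compactly supported function $\chi$ that equals one on $[-r,r]^d$, and let $V_n(z)=\sum_a\chi(a/n)z^a$. Then $P=V_n*P$ whenever $P$ has exponents in $B_n$. By Poisson summation, for every $N$,
$$|V_n(z)|+n^{-1}|\nabla V_n(z)|\le c_N\,n^d\,(1+n|z-\mathbf 1|_\infty)^{-N},\tag{S1}$$
where the gradient is taken along the torus.

**Upper bounds.** Compute $T$ in the first $R+1$ layers, using (5) with $p=R$ and $q=0$. Follow them by $U_1,\dots,U_n$, at most one identity layer, and $U_n^*,\dots,U_1^*$. The first $R+1$ layers have $\|J_k\|\lesssim1$. As in the proof of (4), the layers $U_{j+1}$ and $U_{j+1}^*$ satisfy
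$$\|J_k\|^2\le b_1\kappa_j,\qquad\kappa_j=\Big\|\int u_ju_j^*\,d\nu\Big\|,$$
and the identity layer satisfies this with $j=n$.

The number $\kappa_j$ is the norm of the operator on $L^2(\nu)$ with kernel $u_j(z)^*u_j(z')$. This kernel is bounded by one and tends pointwise to the indicator of $z=z'$. So it converges in Hilbert–Schmidt norm, and $\kappa_j\to\max_z\nu(\{z\})$. The inequality $\lambda\le2\sum_k\|J_k\|^2$ now gives the upper bound in (i).

If $P$ has exponents in $B_j$, then $|P|^2\lesssim|V_{j+1}|*|P|^2$. By (S1),
$$\int|P|^2d\nu\lesssim(j+1)^d\,\nu_*\Big(\frac1{j+1}\Big)\sum_a|P[a]|^2 .$$
Covering a large cube by small ones, we obtain
$$\kappa_j\lesssim\nu_*\Big(\frac1{j+1}\Big)\lesssim\Big(\frac m{j+1}\Big)^d\nu_*(1/m).$$
Since $\nu\ne0$, the first $R+1$ layers satisfy $\|J_k\|^2\lesssim m^d\nu_*(1/m)$. The factors multiplying $\nu_*(1/m)$ have bounded geometric mean, because $n!\ge(n/e)^n$ and $n\asymp m$. So (1) gives the upper bound in (ii).

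**Lower bounds.** At an atom of $\mu$ we have $F_w(z)=T(z)$ and $\Lambda_m(z)\ge\mu(\{z\})$. Thus (3) completes (i).

Let $\mu$ be doubling. It has full support, so $F_w=T$. Put $\rho(z)=\mu(Q(z,1/m))$. Given $P\neq0$ with exponents in $B_m$, choose $z_1$ at which $|P|^2\rho$ is at least half of its supremum. By doubling, there is a fixed $N$ such that
$$|P(z)|\lesssim|P(z_1)|\,(1+m|z-z_1|_\infty)^N\quad\text{for all }z.$$
Then (S1) gives $|\nabla P|=|\nabla V_m*P|\lesssim m|P(z_1)|$ on $Q(z_1,1/m)$. So $|P|\ge|P(z_1)|/2$ on $Q(z_1,c/m)$ for a small constant $c$. Doubling again, $\int|P|^2d\mu\gtrsim\sup|P|^2\rho$. This shows that $\Lambda_m\gtrsim\rho$.

Given a cube $Q(z_0,1/m)$, let $z$ maximize $|T|$ on it. Then
$$\nu(Q(z_0,1/m))\le|T(z)|^2\mu(Q(z,2/m))\lesssim|T(z)|^{2-2/m}\Lambda_m(z),$$
and (3) completes (ii). $\square$

## III. Localization in Frequency

Theorems 3 and 4 test the Hessian on perturbations that have too many taps to be layers. The next two lemmas make this possible on a small frequency band. From now on we assume A2.

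Call a vector-valued Laurent polynomial $P$ *$\delta$-steady* at $z\in\mathbb T^d$ if $P(z)\ne0$ and
$$\|P(z+\zeta)-P(z)\|\le\tfrac12\|P(z)\|\quad\text{for all }\zeta\in\mathbb C^d\text{ with }|\zeta|_\infty\le2\delta .$$

**Lemma S2.** *Let $P\ne0$ have exponents in $[-n,n]^d$, where $n\ge1$. The set of $z$ at which $P$ is not $\delta$-steady has measure at most $c_d\sqrt{n\delta}$, where $c_d$ depends only on $d$.*

*Proof.* We may assume that $n\delta$ is small. Put $\varrho=20\delta$.

First let $\varphi\not\equiv-\infty$ be subharmonic on $\mathbb C$, with $\varphi(z)\le N\log^+|z|+O(1)$. We claim that
$$\int_{\mathbb T}\Big(\max_{|\zeta|\le\varrho}\varphi(z+\zeta)-\varphi(z)\Big)^{1/2}=O\big(\sqrt{N\varrho}\big).\tag{S2}$$
By the Riesz–Hadamard representation (Hayman & Kennedy, 1976, Ch. 4), there is a positive measure $\gamma$ of mass at most $N$ such that, wherever $\varphi(z)$ is finite,
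$$\varphi(z+\zeta)-\varphi(z)=\int\log\Big|1+\frac\zeta{z-a}\Big|\,d\gamma(a).$$
Let $a'=a$ if $||a|-1|\ge\varrho$, and let $a'=(1+\varrho)a/|a|$ otherwise. Then $|a-a'|\le2\varrho$, and $|z-a'|\ge\varrho$ on $\mathbb T$. For $|\zeta|\le\varrho$,
$$\log\Big|1+\frac\zeta{z-a}\Big|\le\operatorname{Re}\frac\zeta{z-a'}+\mathcal E(|z-a|),\qquad \mathcal E(t)=\begin{cases}1+\log(1+\varrho/t),&t<4\varrho,\\5\varrho^2/t^2,&t\ge4\varrho.\end{cases}$$
The second case uses $\log|1+x|\le\operatorname{Re}x+|x|^2/2$. The function $\mathcal E$ is decreasing and has integral $O(\varrho)$. So $\int\mathcal E(|z-a|)\,d\gamma(a)$ has mean $O(N\varrho)$ on $\mathbb T$, and its square root has mean $O(\sqrt{N\varrho})$.

For the other term, on $\mathbb T$ we have $z\int(z-a')^{-1}d\gamma=\overline{f_1(z)}+f_2(0)-f_2(z)$, where
$$f_1(z)=\int_{|a'|<1}\frac{d\gamma}{1-\overline{a'}z},\qquad f_2(z)=\int_{|a'|>1}\frac{d\gamma}{1-z/a'} .$$
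Both functions are holomorphic on the closed unit disc and have nonnegative real part there. Hence
$$\int_{\mathbb T}|f_i|^{1/2}\le\sqrt2\int_{\mathbb T}\operatorname{Re}f_i^{1/2}=\sqrt{2f_i(0)}\le\sqrt{2N}.$$
This proves (S2).

Now let $\varphi_0=\log\|(z_1\cdots z_d)^nP\|$ and $\varphi_i(z)=\max_{|\zeta|\le\varrho}\varphi_{i-1}(z+\zeta\mathbf e_i)$. For almost every value of the other coordinates, $\varphi_{i-1}$ satisfies the hypotheses of (S2) in $z_i$, with $N=2n$. By Markov's inequality, $\varphi_d-\varphi_0\le1$ outside a set of measure $O(d\sqrt{n\delta})$.

At the remaining points, $\|P(z+\zeta)\|\le e(1-\varrho)^{-nd}\|P(z)\|\le4\|P(z)\|$ for $|\zeta|_\infty\le\varrho$. The Schwarz lemma gives $\|P(z+\zeta)-P(z)\|\le5\|P(z)\|\,|\zeta|_\infty/\varrho$, which is the required bound. $\square$

Fix a cube $Z$ of positive measure and $\delta_0\in(0,\frac14)$ such that $|T|\ge\frac12$ on $Q(z,\delta_0)$ for all $z\in Z$.

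**Lemma S3.** *Let $w\in\Omega$, $z\in Z$, $\delta\le\delta_0$ and $Q=Q(z,\delta)$. There are numbers $\mathcal N_k=\mathcal N_k(z,\delta)\ge0$ with*
$$\sum_{k=1}^m\mathcal N_k^2\lesssim\lambda(w)\,\delta^{-d}\tag{S3}$$
*and the following property. Let $(\Delta_k)_{k\in I}$ be matrix functions that are holomorphic on the closed polydisc of radius $2\delta$ about $z$, with $\sum_{k\in I}\|\Delta_k(z')\|_F^2\le D^2$ at each point $z'$ of it. Then*
$$\Big|\operatorname{avg}_Q\ \frac1T\sum_{k\in I}g_k^T\Delta_kh_{k-1}\Big|\le D\Big(\sum_{k\in I}\mathcal N_k^2\Big)^{1/2}.\tag{S4}$$

*Proof.* Let $\xi(z')=(z'-z)/\delta$, and define
$$\mathcal N_k^2=\sum_{\alpha\in\mathbb Z_{\ge0}^d}2^{-|\alpha|}\,\Big\|\operatorname{avg}_Q\frac{\xi^\alpha}T\,g_kh_{k-1}^T\Big\|_F^2 .$$
Keeping only the central taps of $J^*\bar\psi$, Lemma 1 gives
$$\sum_k\Big\|\int\psi\,g_kh_{k-1}^T\,d\mu\Big\|_F^2\le\frac{\lambda(w)}2\|\psi\|_{L^2}^2 .$$
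Apply this to $\psi=1_Q\,\xi^\alpha/(\mu(Q)T)$, whose squared norm is at most $4/\mu(Q)\lesssim\delta^{-d}$. Summing over $\alpha$ gives (S3).

Next expand $\Delta_k=\sum_\alpha\Delta_{k,\alpha}\xi^\alpha$. Parseval's identity on the torus $|\xi_1|=\dots=|\xi_d|=2$ gives $\sum_{k,\alpha}4^{|\alpha|}\|\Delta_{k,\alpha}\|_F^2\le D^2$. Then (S4) follows from Cauchy–Schwarz. $\square$

## IV. Proof of Theorem 3

**Part (i).** Fix $k$ and put $\delta_l=2^{-l}\delta_0/k$. For $1\le j\le k$, let $l_j(z)$ be the least $l\ge0$ such that $h_{j-1}$ and $h_j$ are both $\delta_l$-steady at $z$. These polynomials have exponents in $B_k$. By Lemma S2, the set $\{l_j>l\}$ has measure $\lesssim2^{-l/2}$, so $\int l_j\,d\mu\lesssim1$. We can therefore fix $z\in Z$ with $\frac1k\sum_jl_j(z)\lesssim1$.

Apply (S4) to layer $j$ at scale $\delta_{l_j}$, with $\Delta_j(z')=h_j(z')\,h_{j-1}(z)^*$. Since $g_j^Th_j=T$, the function being averaged is $h_{j-1}(z)^*h_{j-1}(z')$. Its real part is at least $\frac12\|h_{j-1}(z)\|^2$, and we may take $D=\frac32\|h_j(z)\|\|h_{j-1}(z)\|$. Thus
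$$\frac{\|h_{j-1}(z)\|}{\|h_j(z)\|}\le3\,\mathcal N_j(z,\delta_{l_j}).$$
Grouping the layers by the value of $l_j$ and using (S3),
$$\sum_{j=1}^k2^{-(d+1)l_j}\frac{\|h_{j-1}(z)\|^2}{\|h_j(z)\|^2}\lesssim\lambda(w)\sum_{l\ge0}2^{-(d+1)l}\delta_l^{-d}\lesssim\lambda(w)\,k^d .$$
The product of the ratios telescopes, so AM–GM gives $\|h_k(z)\|^{-2/k}\lesssim\lambda(w)k^{d-1}$.

Transposing the layers and reversing their order preserves $T$ and the sharpness. This gives the bound for $g_{m-k}$.

**Part (ii).** For the lower bound, take $k=\lfloor(c/(e^2\lambda))^{1/(d-1)}\rfloor$. This lies in $[1,m]$ for suitable $c',c''$, and (i) gives $\log\Gamma(w)\ge k$.

For the upper bound, start from the network (5) with the values of $p,q$ used for Theorem 1(i). Its gains are at most $7^{d/2}$. By (6), $\|J_k\|^2\le(14/j)^d$, where $j=\min\{k,m+1-k\}$. For an integer $1\le n\le m/4$, multiply layer $k$ by
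$$t_k=\begin{cases}(n/j)^{d/2},&j\le n,\\(n!/n^n)^{d/(2n)},&n<j\le2n,\\1,&j>2n.\end{cases}$$
Then $\prod_k t_k=1$ and $t_k\ge e^{-d/2}$. Every product $t_1\cdots t_k$ lies in $[e^{-dn/2},e^{dn/2}]$. The resulting minimum has $\log\Gamma(w)\lesssim n$ and
$$\lambda(w)\lesssim n\cdot n^{-d}+\sum_{j>n}j^{-d}\lesssim n^{1-d}.$$
Take $n$ to be a large multiple of $\lambda^{-1/(d-1)}$, rounded up. This is at most $m/4$ if $c'$ is large enough. $\square$

## V. Proof of Theorem 4

For (ii), use (5) with $p=q+R$, where $q\ge1$ is the largest integer with $b_p\le C$ and $p+q+1\le m$. Then $\beta\lesssim1$ and $q^d\gtrsim\min\{C,m^d\}$. The geometric mean of the $n_k$ in (6) is at least $q/e$. So (1) gives $\lambda\lesssim m/q^d$, as required.

For (i), we show that many short windows of layers each contribute to (S3) on one common frequency band. Write $\lambda=\lambda(w)$ and set
$$A=m^{d+1},\qquad S=\frac m{1+\log A},\qquad n=16C,\qquad\epsilon=\frac1{256A^2},\qquad L=\lceil3n\log(1/\epsilon)\rceil .$$
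Thus $L\asymp C\log m$. We may assume $\lambda\le m$. We may also assume $L\le S/4$, since otherwise $(C\log m)^2\gtrsim m$ and the claim follows from $\lambda\ge2m^{1-d}$. By (3),
$$\|g_k(z)\|\,\|h_{k-1}(z)\|\le A/2\quad\text{for all }k\text{ and all }z\in\mathbb T^d.\tag{S5}$$
In Steps 1–3 we fix a frequency at which $|T|\ge\frac12$.

**Step 1: Many layers are followed by slow growth.** Call $k$ *slow* if $\|h_{k+i}\|\le e^i\|h_k\|$ for all $0\le i\le m-k$.

Let $y_k=\log\|h_k\|-k$, so that $y_0=0$ and $y_m\le-m$. By (S5), $\|h_{k+1}\|\ge|T|/\|g_{k+1}\|\ge\|h_k\|/A$. The sequence $\max_{j\ge k}y_j$ drops only after slow indices, and by at most $1+\log A$ each time. Hence at least $S$ indices in $\{0,\dots,m-1\}$ are slow.

**Step 2: Norms on a window.** Fix $0\le k\le m-L$, and write $h=h_k$ and $g=g_k$. For $0\le i\le L$ and an integer interval $I\subset[0,L]$, define
$$\Pi_i=e^{-2i}W_{k+i}\cdots W_{k+1},\qquad G_I=\sum_{i\in I}\Pi_i^*\Pi_i,\qquad|v|_I^2=v^*G_Iv,$$
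where $\Pi_0$ is the identity. We have $g^T=e^{2(i+1)}g_{k+i+1}^T\Pi_{i+1}$ and $\Pi_ih=e^{-2i}h_{k+i}$. So (S5) gives $|g^Tv|\,\|\Pi_ih\|\le4A\|\Pi_{i+1}v\|$. Squaring and summing,
$$|g^Tv|\ |h|_I\le4A\,|v|_{I+1}\quad\text{for all }v\text{ and }I\subset[0,L-1].\tag{S6}$$

For $0\le l\le n$, let
$$I_l=[0,\ L-2n+l-1],\qquad E_l=[L-2n+l,\ L-l],\qquad\tau_l=\epsilon^{-2(n-l)} .$$
Note that $I_l+1\subset I_{l+1}\subset I_l\cup E_l$, and that $E_{l+1}$ and $E_{l+1}+1$ lie in $E_l$.

Let $s_{l,i}^2$ be the ordered eigenvalues of $G_{I_l}^{-1}G_{E_l}$, and let $f(x)=x^2/(1+x^2)$. A smoothed count of the expanding directions is
$$\theta_l=\sum_if(\tau_ls_{l,i})=\operatorname{tr}\big[(G_{I_l}+\tau_l^2G_{E_l})^{-1}\tau_l^2G_{E_l}\big]\in[0,C].$$
By the Courant–Fischer theorem, $s_{l+1,i}\le s_{l,i}$. So each summand is nonincreasing in $l$. In particular, some $l<n$ has $\theta_l-\theta_{l+1}\le\frac1{16}$.

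For each $l<n$, put $\tau=\epsilon\tau_l\ge1$ and $M_l=G_{I_l}+\tau^2G_{E_l}$. Define
$$\Phi_l=g^TM_l^{-1}G_{I_l}h=e^2\sum_{i\in I_l}g_{k+i+1}^T\,\Delta_{l,i}\,h_{k+i},\qquad\Delta_{l,i}=\Pi_{i+1}M_l^{-1}\Pi_i^* .\tag{S7}$$
For $i\in I_l$ we have $\Pi_{i+1}^*\Pi_{i+1}\preceq M_l$. Hence, however large the weights are,
$$\sum_{i\in I_l}\|\Delta_{l,i}\|_F^2\le\operatorname{tr}(M_l^{-1}G_{I_l})\le C.\tag{S8}$$

**Step 3: A dichotomy.** The next claim prevents cancellation when $\Phi_l/T$ is averaged over a band.

**Claim S1.** *If $\theta_l-\theta_{l+1}\le\frac14$, then $\Phi_l/T$ is within $1/m$ of $0$ or of $1$. If in addition $k$ is slow, then it is within $1/m$ of $1$.*

*Proof.* If $\tau_ls_{l,i}>1$, then $f(\tau_{l+1}s_{l+1,i})>\frac14$, and so $\tau_{l+1}s_{l+1,i}>\frac12$. Let $V^-$ be spanned by the eigenvectors at level $l$ with $\tau_ls_{l,i}\le1$. Let $V^+$ be spanned by the eigenvectors at level $l+1$ with the remaining indices. Then
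$$\tau|v|_{E_l}\le\epsilon|v|_{I_l}\ \text{ on }V^-,\qquad|v|_{I_{l+1}}\le2\epsilon\tau|v|_{E_{l+1}}\ \text{ on }V^+ .$$
A vector in both spaces has $|v|_{I_l}\le2\epsilon^2|v|_{I_l}$, so it is zero. The spaces are therefore complementary.

Write $h=h^-+h^+$ accordingly, and put $X=|h^-|_{I_l}$ and $Y=\tau|h^+|_{E_{l+1}}$. Then
$$\big||h|_{I_l}-X\big|\le2\epsilon Y,\qquad\big|\tau|h|_{E_{l+1}}-Y\big|\le\epsilon X,\tag{S9}$$
and $X+Y>0$ because $h\ne0$. Applying (S6) with $I_l$ and with $E_{l+1}$ gives, respectively,
$$|g^Th^+|\le\frac{8A\epsilon Y}{X-2\epsilon Y}\le32A\epsilon\quad\text{if }Y\le2X,$$
$$|g^Th^-|\le\frac{4A\epsilon X}{Y-\epsilon X}\le4A\epsilon\quad\text{if }Y>2X.$$

Next, $\Phi_l-g^Th^-=g^Tv$, where $v=M_l^{-1}(G_{I_l}h^+-\tau^2G_{E_l}h^-)$. This vector satisfies
$$\|M_l^{1/2}v\|\le|h^+|_{I_l}+\tau|h^-|_{E_l}\le2\epsilon(X+Y).$$
By (S9) and (S6),
$$\tfrac12(X+Y)\,|g^Tv|\le\big(|h|_{I_l}+\tau|h|_{E_{l+1}}\big)|g^Tv|\le4A\big(|v|_{I_{l+1}}+\tau|v|_{E_l}\big)\le8A\|M_l^{1/2}v\| .$$
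So $|g^Tv|\le32A\epsilon$. Recall that $g^Th=T$ and $|T|\ge\frac12$. It follows that $\Phi_l/T$ is within $128A\epsilon\le1/m$ of $1$ when $Y\le2X$, and of $0$ otherwise.

If $k$ is slow, then $\|\Pi_ih\|\le e^{-i}\|h\|$. By the choice of $L$,
$$\tau|h|_{E_{l+1}}\le\sqrt2\,\epsilon^{-2n}e^{2n-L}\|h\|\le\|h\|\le|h|_{I_l}.$$
Then (S9) gives $Y-\epsilon X\le X+2\epsilon Y$, so $Y\le2X$. $\square$

**Step 4: A common frequency band.** On the torus, $\Pi_i^*(z)=\Pi_i(1/z)^T$. By Cramer's rule, both the scalar $\theta_l-\theta_{l+1}$ and the tuple $(\Delta_{l,i})_{i\in I_l}$ are quotients of Laurent polynomials with exponents in $B_{4CL}$. The denominators are scalar and are positive on the torus. For each $k$, this gives $4n$ numerators and denominators in all.

Call $z$ *good for $k$* if each of these polynomials that is not identically zero is $\delta$-steady at $z$. Take
$$\delta=\frac{c_0}{C^3L\log^2m}.$$
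By Lemma S2, the bad set for each $k$ has measure $\lesssim C\sqrt{CL\delta}=\sqrt{c_0}/\log m$. If the constant $c_0$ is small enough, then $\delta\le\delta_0$ and this measure is at most $\mu(Z)S/(4m)$. Hence some $z\in Z$ is bad for at most $S/4$ values of $k$. Fix this $z$, and let $Q=Q(z,\delta)$.

Suppose that $z$ is good for $k$. Choose $l$ with $\theta_l-\theta_{l+1}\le\frac1{16}$ at $z$. By steadiness, this difference is at most $\frac3{16}$ throughout $Q$, so Claim S1 applies at every point of $Q$. By steadiness and (S8), the tuple $(\Delta_{l,i})_i$ is holomorphic on the polydisc of radius $2\delta$, with norm at most $3\sqrt C$. Combining Claim S1, (S7) and (S4), we obtain
$$\operatorname{avg}_Q\,1\{k\text{ is slow}\}\le\frac1m+\operatorname{Re}\operatorname{avg}_Q\frac{\Phi_l}T\le\frac1m+3e^2\sqrt C\Big(\sum_{j=k+1}^{k+L}\mathcal N_j^2\Big)^{1/2}.$$

Sum this over the $k\le m-L$ for which $z$ is good. By Step 1, the left side sums to at least $S-L-S/4\ge S/2$. Each layer lies in at most $L$ windows, so Cauchy–Schwarz gives
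$$\frac S2\le1+3e^2\Big(CmL\sum_{j=1}^m\mathcal N_j^2\Big)^{1/2}.$$
Since $S\ge4$, (S3) yields
$$\lambda\gtrsim\frac{S^2\delta^d}{CmL}\asymp\frac m{C^{4d+2}(\log m)^{3d+3}}\ge\frac m{(C\log m)^{4d+2}} .\qquad\square$$
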